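# On the cost of selecting interacting features whose main effects are weak or absent

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step ranking finds an interaction among $p$ independent features, from $n$ observations, in $O(np)$ operations, provided that its constituents have appreciable main effects. Here ranking is combined with a random search that filters features on observations chosen according to their responses. For an interaction of fixed order and non-vanishing strength, with $\log p=o(n)$ and boundedly many strong features, $O(np+p^\kappa)$ operations suffice whenever $\kappa$ exceeds an exponent given by a variational formula. Under further regularity conditions this exponent, if larger than 1, is optimal among bucketing rules. For an additive model with one product interaction, the formula yields a closed-form threshold that balances the two main effects against the error distribution. Fast matrix multiplication is not a bucketing rule; for binary features, a reduction from the light bulb problem is given that applies to all algorithms.

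*Keywords:* Feature ranking, hashing, heredity, hypercontractivity, interaction

## 1. Introduction

Hall and Xue (2014) ranked single features by generalised correlation and then examined all pairs among the top $\sqrt p$. Their Theorem 1 shows that a product interaction is found if both constituents have marginal correlations of at least $n^{-a_1}$, where $a_1<\frac12$, and $p$ is polynomial in $n$. The forward selection of Hao and Zhang (2014) also relies on main effects. Jiang and Liu (2014), Fan et al. (2016) and Kong et al. (2017) use other kinds of dependence between a feature and the response, such as a change of variance. If neither constituent shows any such dependence, statistical query algorithms need of order $p^2$ queries (Joshi et al., 2024).

A second group of methods searches without a marginal ranking. It includes random intersection trees (Shah and Meinshausen, 2014), the xyz algorithm (Thanei et al., 2018), and algorithms for the "light bulb" problem of finding one correlated pair among random vectors (Valiant, 2015; Karppa et al., 2018). The closest earlier work is that of Dubiner (2010), who found the optimal exponent of bucketing for two lists with a known joint law on a finite alphabet.

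This paper determines exactly what the two approaches achieve together. The exponent (3) below reduces to Dubiner's when there are two features, no response and no main effects. The contributions are:

- its extension to arbitrary responses and to main effects at the level of the sampling noise, with a matching lower bound for bucketing rules;
- a procedure that attains it without knowing the model;
- the threshold (8), which replaces the main-effect condition of Hall and Xue in the one case of their model where that condition cannot simply be dropped;
- a reduction that applies to all algorithms when the features are binary.

## 2. Methodology

### 2.1. Ranking based on binned data

Independent and identically distributed pairs $(X_i,Y_i)$, $1\le i\le n$, are observed. The procedure has a fixed integer resolution $K$ and a budget exponent $\kappa\ge1$. Choose $n_0\le(\log p)^2$ with $\log p=o(n_0)$ and $n_0=o(n)$. Each feature is cut into $2^K$ bins at the quantiles of the first $n_0$ observations, with ties broken at random. Those observations are then set aside.

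Let $W\in\mathbb R^d$ consist of $Y$ and any features already selected, the latter being removed from the search. Divide $[-K,K)^d$ into $J$ dyadic cubes of side $2^{-K}$. Let $\hat c_j(I,C)$ be the sample covariance between the indicators that feature $j$ is in bin $I$ and that $W\in C$. With $\hat P$ the empirical law of $W$, put

$$T_j=\sum_{I,C}\frac{2^K\,\hat c_j(I,C)^2}{\hat P(C)+(KJ)^{-1}}.\tag{1}$$

For a single feature or pair $S$, let $\hat\rho_S$ be the length of the vector, indexed by bins $(I_j)_{j\in S}$, of the averages of

$$(Y_i-\bar Y)\prod_{j\in S}2^{K/2}\{1(X_{ij}\in I_j)-2^{-K}\}$$

over $n_0<i\le2n_0$. This is an unnormalised generalised correlation, with main effects removed when $S$ is a pair.

### 2.2. Selection of interactions of order $k$

#### 2.2.1. Step 1: Ranking single features

Features are ranked by decreasing $T_j$.

#### 2.2.2. Step 2: Filtering along random trees

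A *filter* consists of dyadic cubes $C_1,\dots,C_L$ and non-empty sets $A_1,\dots,A_k$ of strings of $L$ bins. To apply it to $k$ lists of features, draw independently, for each $l$, a uniform observation among those with $W_i\in C_l$. A feature stays in list $a$ if its bins on these $L$ observations form a string in $A_a$.

At the root of a tree, list $a$ holds the top $n_a$ features of Step 1. Each node has $N$ children, obtained by independent applications of the filter. At depth $D$, every tuple of distinct features, one from each list of a node, becomes a *candidate*. This use of branching follows Shah and Meinshausen (2014) and Christiani and Pagh (2017).

Every combination of the following choices is tried $\lceil\log p\rceil$ times:

- a filter with $L\le K$, whose cubes lie in $[-K,K)^d$, have side at least $2^{-K}$ and contain an observation;
- integers $N\le K$ and $0\le D\le K\log p$;
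- lengths $n_a$ that are powers of two or equal to $p$.

A run is abandoned after $p^\kappa/(\log p)^{k+4}$ operations. There are $O\{(\log p)^{k+2}\}$ runs.

#### 2.2.3. Step 3: Ranking single features and candidate pairs together

For pairwise interactions in regression, Steps 1 and 2 are carried out for each $\ell=0,\dots,K$, with $W$ containing the $\ell$ features of largest $\hat\rho_j$. Two groups of $O(p)$ candidates are added: the pairs containing one of the top $K$ features in a ranking by (1), and the pairs examined by Hall and Xue. Single features and candidates are then ranked together by $\hat\rho_S$.

The total number of operations is $O(np+p^\kappa)$.

## 3. Theoretical Properties

Write each feature as a quantile transform of a variable $U_j$ having the uniform law $\mu$ on $[0,1]$. Let $j_1,\dots,j_k$ be the interacting features. Let $P$ be the limiting law of $(U_{j_1},\dots,U_{j_k},W)$, with marginal law $P_W$ and conditional law $P_w$ given $W=w$.

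Define $\mathcal R$ to be the set of $s\in[0,1]^k$ such that, for $P_W$-almost every $w$ and all bounded Borel $f_a\ge0$,

$$\int\prod_{a=1}^k f_a(u_a)^{s_a}\,dP_w(u)\le\prod_{a=1}^k\Big(\int f_a\,d\mu\Big)^{s_a}.\tag{2}$$

Marginal effects are measured on the scale $e_n=(2n^{-1}\log p)^{1/2}$, as in Donoho and Jin (2004). Appendix A assigns an exponent $\alpha_a\in[0,1]$ to feature $j_a$. It is 0 if that feature and $W$ are dependent under $P$. It is $(1-b_a)_+$ if their dependence is of size $b_a^{1/2}e_n$ and relevant features are few. Put

$$\Lambda=\sup_{s\in\mathcal R}\sum_{a=1}^k s_a\alpha_a.\tag{3}$$

A *bucketing rule* chooses finitely many buckets, using $W_1,\dots,W_n$, independent randomness and full knowledge of the model. A bucket is a tuple $(A_1,\dots,A_k)$ of arbitrary Borel subsets of $[0,1]^n$. Its list $\mathcal L_a$ holds the features whose column $(U_{1j},\dots,U_{nj})$ lies in $A_a$. The rule *succeeds* if some bucket has $j_a\in\mathcal L_a$ for all $a$. Its *work* is

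$$\sum_{\rm buckets}\Big\{\prod_a(1+|\mathcal L_a|)-1\Big\}.$$

Thus list entries and tuples are counted, while empty buckets and membership calculations are free. For identically distributed features, the class includes thresholding of any marginal statistics, hashing of columns, and all combinations of the two.

**Theorem 1.** *Assume (A.1) and (A.2), and define $\alpha_a$ by (A.3).*

*(a) If $\kappa>\Lambda$ and $K$ is a sufficiently large constant then, with probability tending to 1, Steps 1 and 2 make $(j_1,\dots,j_k)$ a candidate.*

*(b) If (A.4) also holds and $1\le\kappa<\Lambda$ then, for every bucketing rule, the probability of succeeding with work at most $p^\kappa$ tends to 0.*

The successful runs in (a) form a bucketing rule when their root lists are defined by thresholds on $T_j$, and the proof covers that version too. Exhaustive search of the root lists would have exponent $\sum_a\alpha_a$.

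Now consider the model of Hall and Xue, with all functions centred:

$$Y_i=\sum_{j=1}^r g_j(X_{ij})+\gamma_1(X_{ij_1})\gamma_2(X_{ij_2})+\epsilon_i.\tag{4}$$

The first $r_0$ main effects are fixed. The others, including those of $j_1$ and $j_2$, vanish asymptotically and may be zero.

In the *parity case* both $\gamma_1^2$ and $\gamma_2^2$ are almost surely constant. Then $\gamma_1\gamma_2=\theta S_1S_2$, where $\theta>0$ and $S_a$ is the symmetric sign of $\gamma_a$. With $f$ the error density, define

$$f_\pm(v)=\tfrac12\{f(v-\theta)\pm f(v+\theta)\},\qquad \rho=\operatorname*{ess\,sup}_{f_+>0}\,|f_-|/f_+.\tag{5}$$

If $g_{j_a}=e_nG_a$ for fixed functions $G_a$, put

$$b_1=E\int\frac{\{G_1f_+'(v)+S_1E(G_2S_2)f_-'(v)\}^2}{f_+(v)}\,dv,\tag{6}$$

and define $b_2$ symmetrically. Label the features so that $\alpha_a=(1-b_a)_+$ satisfies $\alpha_1\ge\alpha_2$.

**Theorem 2.** *Assume model (4) and (A.5), and let $K$ be a sufficiently large constant. In each of the following cases, with probability tending to 1, the first $r_0+1$ places in Step 3 are taken by the features $1,\dots,r_0$ and the pair $(j_1,j_2)$.*

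*(a) The parity case does not hold, and $\kappa=1$.*

*(b) The parity case holds, and $\kappa>2/(1+\rho)$.*

*(c) The parity case and (A.6) hold, and $\kappa>\Lambda$, where*

$$\Lambda=\begin{cases}\alpha_1,&\alpha_2\le\rho^2\alpha_1,\\[3pt] \dfrac{\alpha_1+\alpha_2-2\rho\sqrt{\alpha_1\alpha_2}}{1-\rho^2},&\text{otherwise.}\end{cases}\tag{7}$$

*In (c), if $0<b_1,b_2<1$, then $O(np)$ operations suffice when*

$$\arcsin\sqrt{b_1}+\arcsin\sqrt{b_2}+\arcsin\rho>\frac\pi2.\tag{8}$$

*If (A.7) also holds, then Theorem 1(b) applies with $\Lambda$ given by (7). In particular, if (8) is strictly reversed, then $\Lambda>1$ and every bucketing rule needs polynomially more than linear work.*

Part (a) rests on the variance idea of Jiang and Liu (2014) and Fan et al. (2016), and is included to complete the classification. In (c) the main effects have size $(n^{-1}\log p)^{1/2}$ rather than $n^{-a_1}$. Only second moments are needed, and $\log p$ may be any $o(n)$.

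The last result concerns all algorithms. In the *light bulb problem* two lists of uniform vectors in $\{-1,1\}^n$ are given. They are independent except for one pair, with a member in each list, whose coordinates are independent pairs of signs with correlation $\rho'$. That pair is to be found.

**Theorem 3.** *In the parity case assume (A.5)–(A.7), with symmetric $\pm1$ features, $r_0=0$ and $b_1,b_2<1$. Let $\rho<\rho'\le1$ and $0<\eta<\alpha_2$. Suppose that an algorithm finds a uniformly placed pair $(j_1,j_2)$ in time $\tau$, with probability tending to 1. Then the light bulb problem with list sizes $\lfloor p^{\alpha_a-\eta}\rfloor$ can be solved, with probability tending to 1, in time $\tau+O(np)$. Real arithmetic, uniform sampling, and evaluating or sampling from $f$ count as unit operations.*

## 4. Numerical Illustration

The following values are computed from (5), (7) and (8). When $b_1=b_2=b$, condition (8) reads $b>(1-\rho)/2$. For comparison, lists of length $p^{1-b}$ fit within the top $\sqrt p$ only when $b\ge\frac12$.

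| Errors | $\rho$ | Exponent without main effects | Threshold for $b$ |
|---|---|---|---|
| Laplace, scale $2\theta$ | 0.462 | 1.368 | 0.269 |
| Laplace, scale $\theta$ | 0.762 | 1.135 | 0.119 |
| Laplace, scale $\theta/2$ | 0.964 | 1.018 | 0.018 |
| Normal | 1 | 1 | 0 |

Theorem 1 also covers class labels. If the log-odds are $\theta S_1S_2$, the signs have conditional correlation $\pm\tanh(\theta/2)$, and the calculation in Appendix D gives $\Lambda=1+e^{-\theta}$.

## 5. Limitations and discussions

First, (8) is not claimed to be necessary for all algorithms. Fast matrix multiplication solves the balanced light bulb problem with exponent below 1.582 at any fixed correlation (Karppa et al., 2018), which is better than bucketing when $\rho$ is small. Theorem 3 shows that any algorithm for model (4) must do as well for the corresponding light bulb problem.

Secondly, the features are independent and the interaction has non-vanishing strength. Unlike Hall and Xue, Theorem 2 assumes an error density and fixes the laws of the strong and interacting features. However, every pair examined by their rule is also examined here.

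Finally, the results concern exponents. The constants depend heavily on $K$, and the required $K$ depends on the model.

## Appendix A. Conditions for Theorems 1–3

**(A.1)** The features are independent, $p\to\infty$ and $\log p=o(n)$. There are sets $M\supseteq M_0\supseteq\{j_1,\dots,j_k\}$, with $|M_0|$ bounded and $|M|\le p^{\beta+o(1)}$ for some $\beta\in[0,1]$. The features outside $M$ are jointly independent of $(U_M,W)$. Uniformly over sets $S$ of at most $k$ features outside $M_0$, the law of $(U_S,W)$ is within $o(1)$, in total variation, of the product of the laws of $U_S$ and $W$.

**(A.2)** The law of $(U_{j_1},\dots,U_{j_k},W)$ converges to $P$ in total variation.

**(A.3)** If $U_{j_a}$ and $W$ are dependent under $P$, set $\alpha_a=0$. Otherwise $\alpha_a=1$ may always be used. The value $\alpha_a=\max(1-b_a,\beta)$ may be used if there is an $h_a$, with $\int h_a^2\,d\mu\,dP_W=b_a<\infty$, such that

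$$\operatorname{cov}\{1(U_{j_a}\in I),1(W\in C)\}=e_n\Big\{\int_{I\times C}h_a\,d\mu\,dP_W+o(1)\Big\}$$

for each dyadic cube $C$, uniformly in intervals $I$.

**(A.4)** $M=\{j_1,\dots,j_k\}$, and the law of $W$ is absolutely continuous with respect to $P_W$. Given $W=w$, the density of $U_M$ with respect to $P_w$ tends to 1 uniformly. Whenever $\alpha_a>0$, it equals $1-b_a$, and the conditional density $1+e_nh_{an}(u,W)$ of $U_{j_a}$ satisfies $E\int h_{an}^2\,d\mu\to b_a$.

**(A.5)** In (4) the features and error are independent, $p\to\infty$ and $\log p=o(n)$. The variables $g_j$, $\gamma_a$ and $\epsilon$ have mean zero and finite variance, and $\epsilon$ has a fixed density $f$. The integer $r_0\ge0$ is fixed, and $j_1,j_2>r_0$. The functions $g_1,\dots,g_{r_0},\gamma_1,\gamma_2$ are non-degenerate, and they and the laws of their arguments are fixed. Lastly, $\sum_{j>r_0}\operatorname{var}g_j\to0$.

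**(A.6)** $g_{j_a}=e_nG_a$ with $G_a$ fixed; $f$ is absolutely continuous with finite Fisher information; and $r\le p^{\alpha_2+o(1)}$.

**(A.7)** $G_1$ and $G_2$ are bounded, $\log f$ is Lipschitz on $\mathbb R$, and $g_j=0$ for all $j>r_0$ other than $j_1,j_2$.

Laplace, logistic and Student errors have a Lipschitz log-density.

## Appendix B. Proof of Theorem 1(a)

Fix a small $\eta>0$. Since $\log p=o(n_0)$, Hoeffding's inequality places all cut points within $o(1)$ of the multiples of $2^{-K}$, on the $U$ scale, with probability tending to 1. Condition on the first $n_0$ observations.

Hoeffding's inequality and a union bound over $O(p^k)$ events, together with (A.1) and (A.2), then give the following with probability tending to 1.

**(B.1)** For each permitted cube $C$ with $P_W(C)>0$, the empirical law of the bins of $j_1,\dots,j_k$, given $W\in C$, is within $o(1)$ of the dyadic discretisation of $P(\cdot\mid C)$. For at most $k$ distinct features outside $M_0$, it is uniformly within $o(1)$ of the uniform law.

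### B.1. Ranks

It is first shown that, for large $K$ and with probability tending to 1,

$$\operatorname{rank}(j_a)\le p^{\alpha_a+3\eta}.\tag{B.2}$$

This is trivial if $\alpha_a=1$. If $U_{j_a}$ and $W$ are dependent under $P$, some dyadic rectangle has non-zero covariance. Then $T_{j_a}$ is bounded away from zero, while $T_j\to0$ uniformly outside $M_0$. So the rank is at most $|M_0|$.

In the remaining case $b_a>0$; take $\eta<b_a$. Sampling errors for feature $j_a$ are $O_P(n^{-1/2})=o_P(e_n)$. Hence $T_{j_a}/e_n^2$ converges in probability to

$$\int h_{a,K}^2\,\frac{P_W(C)}{P_W(C)+(KJ)^{-1}}\,d\mu\,dP_W,$$

where $h_{a,K}$ is the average of $h_a$ on the current rectangle $I\times C$, and is zero outside the grid. As $K\to\infty$, $h_{a,K}\to h_a$ in $L^2$. The fraction tends to 1 in probability, because cubes of probability below $K^{-1/2}J^{-1}$ have total probability at most $K^{-1/2}$. So the limit exceeds $b_a-\eta$ for large $K$.

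For $j\notin M$, consider the bounded vector with entries

$$2^{K/2}\,\frac{\{1_I-E1_I\}\{1_C-E1_C\}}{\{P_W(C)+(KJ)^{-1}\}^{1/2}}.$$

It is centred. Its covariance is at most $1+o(1)$ times the identity, since the two factors are independent and the covariance of disjoint indicators is bounded by the diagonal matrix of their probabilities. Bernstein's inequality on a fine finite net of directions shows that its sample mean $\bar Z_j$ satisfies

$$\Pr(\|\bar Z_j\|^2\ge xe_n^2)\le p^{-x+o(1)}$$

for each fixed $x>0$.

Centring at sample means changes each entry by $O_P(e_n^2)$, uniformly in $j$. Thus $T_j^{1/2}=\{1+o_P(1)\}\|\bar Z_j\|+o_P(e_n)$ uniformly. By Markov's inequality, with probability tending to 1, at most $p^{\alpha_a+2\eta}$ features outside $M$ have $T_j\ge(b_a-\eta)e_n^2$. Adding $|M|$ proves (B.2).

### B.2. Choice of filter

Consider filters at all resolutions, with $P_W(C_l)>0$, regarding each $A_a$ as a dyadic subset of $[0,1]^L$. Put

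$$x_a=-\log\mu^L(A_a),\qquad z=-\log\Big\{\bigotimes_lP(\cdot\mid C_l)\Big\}(A_1\times\dots\times A_k),$$

and keep the filters with $z<\infty$. Concatenating filters adds their vectors $(x,z)$. Therefore the closure $\mathcal C$ of the positive multiples of these vectors is a convex cone. Let $\mathcal R'$ be the set of $s\in[0,1]^k$ with $s\cdot x\le z$ throughout $\mathcal C$.

To see that $\mathcal R'\subseteq\mathcal R$, take $s\in\mathcal R'$, a dyadic cube $C$ of positive probability, and positive dyadic step functions $f_a$, each with at most $q$ values. The function $f_a^{\otimes L}$ has at most $(L+1)^q$ level sets. A level set $A$ with value $v$ satisfies $v\mu^L(A)\le(\int f_a\,d\mu)^L$. Applying $s\cdot x\le z$ to each product of level sets gives

$$\Big\{E_P\Big(\prod_af_a^{s_a}\,\Big|\,W\in C\Big)\Big\}^L\le(L+1)^{qk}\prod_a\Big(\int f_a\,d\mu\Big)^{Ls_a}.$$

Take $L$th roots and let $L\to\infty$. Martingale convergence along shrinking cubes then gives (2) for almost every $w$, simultaneously for all such functions with rational values. Bounded approximation, under the sum of $\mu$ and the marginals of $P_w$, extends it to all bounded Borel $f_a\ge0$.

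The minimax theorem (Sion, 1958) permits interchange of infimum and maximum for a continuous bi-affine function on two convex sets, one of them compact. Hence

$$\begin{aligned}\inf_{\mathcal C}\Big\{z+\sum_a(\alpha_a-x_a)_+\Big\}&=\max_{s\in[0,1]^k}\,\inf_{\mathcal C}\,\{s\cdot\alpha+z-s\cdot x\}\\&=\max_{s\in\mathcal R'}s\cdot\alpha\le\Lambda.\end{aligned}$$

So there are a filter and a $t>0$ with

$$t(z+\log5)+\sum_a(\alpha_a-tx_a)_+\le\Lambda+\eta.\tag{B.3}$$

Here $t\log5$ has been made small by concatenating the filter with itself and reducing $t$ in proportion.

### B.3. The trees

Use this filter with $N=\lceil4e^z\rceil\le5e^z$ and $D=\lfloor t\log p\rfloor$. Let $n_a$ be the smallest permitted length not below $\min(p,p^{\alpha_a+3\eta})$. These choices are tried when $K$ is large. Condition on data satisfying (B.1) and (B.2).

The nodes retaining every $j_a$ in list $a$ form a Galton–Watson process. Its offspring law is binomial with parameters $N$ and $e^{-z}+o(1)$, and has mean at least 2. Its generating function at $\frac12$ is at most $e^{-1}<\frac12$. Hence it survives with probability at least $\frac12$.

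By (B.1), distinct features outside $M_0$, placed in a set $Q$ of the lists, all reach a given node of depth $u\le D$ with probability at most $p^{o(1)}\exp(-u\sum_{a\in Q}x_a)$. Positions filled from $M_0$, or repeating an earlier feature, have boundedly many choices, and their constraints can be ignored. By (B.3), the expected cost at the leaves is therefore at most

$$p^{o(1)}N^D\prod_a(1+n_ae^{-Dx_a})\le p^{\Lambda+(3k+1)\eta+o(1)}.$$

The expected filtering cost at depth $u$ is at most $p^{o(1)}N^u(1+\sum_an_ae^{-ux_a})$. Each term is largest at $u=0$ or $u=D$. Moreover $\alpha_a\le\Lambda$, because $\alpha_a>0$ implies that the $a$th unit vector is in $\mathcal R$. The displayed bound thus holds for the whole run.

For small $\eta$, Markov's inequality shows that the run is abandoned with probability $o(1)$. Each run succeeds with probability at least $\frac13$, and $\lceil\log p\rceil$ independent runs complete the proof. ∎

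## Appendix C. Proof of Theorem 1(b)

Weak main effects change the likelihood of a column by a power of $p$, so they cannot be neglected in (2). The next lemma moves them into the marginals. It combines the entropy duality of Carlen and Cordero-Erausquin (2009) with the perturbation argument of Holley and Stroock (1987).

**Lemma 1.** *Let a law $Q$ satisfy (2) with $\sigma=\sum_as_a>1$, and have $a$th marginal $\mu$ whenever $s_a>0$. Let $c^{-1}\le dQ'/dQ\le c$, and put $\lambda=\{\sigma-c^{-2}(\sigma-1)\}^{-1}$. Then, with $E'$ denoting expectation under $Q'$,*

$$E'\prod_af_a(U_a)^{\lambda s_a}\le\prod_a\{E'f_a(U_a)\}^{\lambda s_a}$$

*for all bounded $f_a\ge0$.*

*Proof.* It suffices to use functions bounded away from zero and infinity. Write $\operatorname{Ent}F=EF\log F-EF\log EF$. When $EF=1$, Jensen's inequality gives

$$EF\log G\le\operatorname{Ent}F+\log EG.\tag{C.1}$$

Under $Q$, take $G=\prod_aE(F\mid U_a)^{s_a}$. Then (2) yields $\sum_as_a\operatorname{Ent}E(F\mid U_a)\le\operatorname{Ent}F$. By the chain rule this is

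$$(\sigma-1)\operatorname{Ent}F\le\sum_as_aE\operatorname{Ent}(F\mid U_a),$$

which extends to all $F$ by homogeneity.

Each entropy term here is an infimum of $E\{F\log(F/G)-F+G\}$, over positive constants $G$ on the left and positive functions $G(U_a)$ on the right. The integrand is non-negative. So the same inequality holds under $Q'$ with its left side multiplied by $c^{-2}$. Reversing the chain rule gives

$$\sum_a\lambda s_a\operatorname{Ent}'E'(F\mid U_a)\le\operatorname{Ent}'F.$$

Finally, normalise $E'f_a=1$, and put $Z=E'\prod_af_a^{\lambda s_a}$ and $F=Z^{-1}\prod_af_a^{\lambda s_a}$. By (C.1), applied to each $E'(F\mid U_a)$,

$$\operatorname{Ent}'F=\sum_a\lambda s_aE'(F\log f_a)-\log Z\le\operatorname{Ent}'F-\log Z.$$

Hence $Z\le1$. ∎

Choose $s\in\mathcal R$ with $s\cdot\alpha>\kappa$, and set $s_a=0$ wherever $\alpha_a=0$. This keeps $s$ in $\mathcal R$, and $\sum_as_a>1$. By (A.4), Lemma 1 applies to the conditional law of every observation, with a common $\lambda_n\to1$. Apply it to the observations one after another. Writing $\mathbf U_a$ for the column of $j_a$ and $\mathbf W=(W_1,\dots,W_n)$, this gives

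$$\Pr(\mathbf U_a\in A_a\text{ for all }a\mid\mathbf W)\le\prod_a\Pr(\mathbf U_a\in A_a\mid\mathbf W)^{\lambda_ns_a}.\tag{C.2}$$

For $\alpha_a>0$, let $\ell_a=\prod_i\{1+e_nh_{an}(u_i,W_i)\}$ be the conditional density of $\mathbf U_a$. Since $e_nh_{an}\to0$ uniformly, Taylor expansion shows that $\log\ell_a(\mathbf U_a)$ has mean $\{b_a+o(1)\}\log p$ and variance $O(\log p)$. Thus

$$\log\ell_a(\mathbf U_a)=\{b_a+o_P(1)\}\log p.\tag{C.3}$$

Fix a small $\eta>0$. From the $a$th set of every bucket remove the columns lying in the $a$th sets of more than $p^\kappa$ buckets. If $s_a>0$, also remove those with $\ell_a>p^{b_a+\eta}$. This cannot increase the work. The first removal affects $\mathbf U_a$ only when the original work exceeds $p^\kappa$, and the second only with probability $o(1)$. It therefore suffices to treat the reduced buckets.

Condition on $\mathbf W$ and the buckets. For each bucket put $m_a=(p-k)\mu^n(A_a)$ and $H=\{a:m_a\ge p^\eta\}$. Define

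$$\Sigma_1=\sum_{\text{buckets}:\,H\ne\emptyset}\ \prod_{a\in H}m_a,\qquad\Sigma_2=\sum_{\rm buckets}\sum_am_a.$$

For large $n$, each $\lambda_ns_a\le1$ and their sum is at least 1. Hence $\prod_am_a^{\lambda_ns_a}$ is at most $p^{k\eta}\prod_{a\in H}m_a$ if $H\neq\emptyset$, and at most $p^{k\eta}\max_am_a$ otherwise. By (C.2), the conditional probability of success is at most

$$p^{-s\cdot\alpha+2k\eta+o(1)}(\Sigma_1+\Sigma_2).$$

If $\Sigma_1,\Sigma_2\le p^{\kappa+\eta}$, this tends to zero for small $\eta$.

Suppose that $\Sigma_1>p^{\kappa+\eta}$. By Chebyshev's inequality, a bucket has $|\mathcal L_a|\ge m_a/2$ for all $a\in H$, except with probability at most $4kp^{-\eta}$. Apply Markov's inequality to the contribution of the exceptional buckets to $\Sigma_1$. It follows that the work is at least $2^{-k-1}\Sigma_1$ with probability at least $1-8kp^{-\eta}$.

Suppose that $\Sigma_2>p^{\kappa+\eta}$. The number of list entries from features outside $M$ has mean $\Sigma_2$, and is a sum of independent variables in $[0,kp^\kappa]$. It is at least $\Sigma_2/2$ with probability at least $1-4kp^{-\eta}$.

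In each of the last two cases the work exceeds $p^\kappa$ with conditional probability tending to 1 uniformly. ∎

## Appendix D. Proof of Theorem 2

### D.1. Reduction to Theorem 1

Truncate $Y$ at a fixed level. Hoeffding's inequality controls the truncated part of every score $\hat\rho_S$, since $\log p=o(n_0)$. The remainder is bounded, for all $S$ at once, by a constant times the average of the discarded $|Y_i|$. This is small when the level is large, because $EY^2$ is bounded. So all scores are uniformly within $o_P(1)$ of their population values for exact dyadic bins.

By independence and centring, for large $K$ those values are bounded away from zero for $1,\dots,r_0$ and $(j_1,j_2)$. They tend to zero uniformly for every other feature or pair. Thus it suffices to show that $(j_1,j_2)$ is a candidate. Also, with probability tending to 1, one of the choices made in Step 3 is $W=(Y,X_1,\dots,X_{r_0})$.

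Translation of $f$ is continuous in $L^1$. Deleting $\sum_{j>r_0}g_j$ from $Y$ therefore changes the joint law of $(U_1,\dots,U_p,Y)$ by $o(1)$ in total variation. This proves (A.1) and (A.2), with $M_0=\{j_1,j_2\}$.

Put $V=Y-\sum_{j\le r_0}g_j$, which is a function of $W$. Under $P$, $V=\gamma_1\gamma_2+\epsilon$, and

$$E(V^2\mid U_{j_1})=\gamma_1^2E\gamma_2^2+E\epsilon^2.$$

Outside the parity case, one of the two features is therefore dependent on $W$. By Appendix B.1 its rank is at most 2, so Step 3 includes the pair. This proves (a).

### D.2. The parity case

Here $P_w$ has density $1+S_1S_2f_-(v)/f_+(v)$ with respect to $\mu^2$.

The two-point hypercontractive inequality of Bonami and Beckner is used in its two-function form (O'Donnell, 2014, Chapters 9 and 10). For symmetric signs with correlation $c$, and $s,t\in[0,1]$, it states that $EF(S_1)^sG(S_2)^t\le(EF)^s(EG)^t$ for all $F,G\ge0$ if and only if $c^2st\le(1-s)(1-t)$. Jensen's inequality, conditional on the signs, extends it to functions of $U_{j_1}$ and $U_{j_2}$. Hence

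$$\mathcal R=\{(s,t)\in[0,1]^2:\rho^2st\le(1-s)(1-t)\}.$$

If $\rho=1$ this is $s+t\le1$, and $\Lambda=\alpha_1$. Otherwise put $x=1-(1-\rho^2)s$ and $y=1-(1-\rho^2)t$. The problem becomes that of minimising $\alpha_1x+\alpha_2y$ over $x,y\in[\rho^2,1]$ with $xy\ge\rho^2$. If $\alpha_2>\rho^2\alpha_1$ the minimum is $2\rho\sqrt{\alpha_1\alpha_2}$. Otherwise it is attained at $(\rho^2,1)$. This proves (7), and the choice $\alpha_1=\alpha_2=1$ gives (b).

Under (A.6), $\|f(\cdot-t)-f+tf'\|_1$ is $o(t)$ and is at most $2|t|\,\|f'\|_1$. Also $f(v-\theta S_1S_2)=f_+(v)+S_1S_2f_-(v)$. Average over feature $j_2$ and the remaining weak effects, whose sum is independent of the pair and tends to zero in probability. The conditional density of $V$ given $U_{j_1}$, minus its marginal density, is then

$$-e_n\{G_1f_+'+S_1E(G_2S_2)f_-'\}+o(e_n)\tag{D.1}$$

in $L^1(d\mu\,dv)$. This verifies (A.3) with $b_1$ as in (6), which is finite because $f$ has finite Fisher information. The same holds for $b_2$, and (c) follows.

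For (8), write $b_a=\sin^2\phi_a$, where $0<\phi_1\le\phi_2<\pi/2$. In the first case of (7), $\Lambda<1$ and $\rho\ge\cos\phi_2/\cos\phi_1>\cos(\phi_1+\phi_2)$. In the second,

$$(1-\rho^2)(\Lambda-1)=\{\rho-\cos(\phi_1+\phi_2)\}\{\rho-\cos(\phi_2-\phi_1)\}.$$

The last factor is negative, because $\rho<\cos\phi_2/\cos\phi_1\le\cos(\phi_2-\phi_1)$. In both cases, therefore, $1-\Lambda$ has the sign of $\rho-\cos(\phi_1+\phi_2)$. This is the sign of $\phi_1+\phi_2+\arcsin\rho-\pi/2$.

Under (A.7), the conditional density of the pair is within a factor $1+O(e_n)$ of its limit, uniformly. So $h_{an}$ is bounded, and by (D.1) it converges in measure to $h_a$. This gives (A.4), and Theorem 1(b) applies. ∎

## Appendix E. Proof of Theorem 3

The construction uses rejection sampling, a standard tool in average-case reductions (Brennan et al., 2018).

Generate $Y_1,\dots,Y_n$ from their marginal law under (4). Given $Y_i$, the two interacting features have means $m_{ia}=O(e_n)$ and covariance $c_i$, where $|c_i|\le\rho+o(1)$ uniformly. Choose $\lambda_{i1},\lambda_{i2}$ of equal modulus with $\rho'\lambda_{i1}\lambda_{i2}=c_i$.

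Independently replace the $i$th coordinate $\xi$ of each vector in list $a$ by a sign with mean $m_{ia}+\lambda_{ia}\xi$. This is possible for large $n$, since $\rho<\rho'$. The correlated pair now has exactly the conditional law of the interacting columns. Given the responses, the other vectors of list $a$ are independent, with density $\ell_a$ relative to the uniform law.

Put $\pi_a=p^{-b_a-\eta/2}$ and $\Gamma_a=\{\pi_a\ell_a\le\frac12\}$. By (C.3), the conditional probability of $\Gamma_a$ under $\ell_a$ tends to 1 in probability. Generate $p$ uniform columns, and give each at most one mark, assigning mark $a$ with probability $\pi_a\ell_a1_{\Gamma_a}$.

Given the marks, the columns marked $a$ are independent draws from $\ell_a$ conditioned on $\Gamma_a$. Their number $N_a$ has conditional mean $pq_a$, where $q_a=\{1+o_P(1)\}\pi_a$. With probability tending to 1, $N_a$ exceeds the length of list $a$. Overwrite randomly chosen columns marked $a$ by those vectors of list $a$ that lie in $\Gamma_a$, and permute all columns at random.

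Overwriting by vectors outside the correlated pair does not change the law. The pair is inserted with probability tending to 1, and displaces one column of each mark. The remaining columns differ in law from $p-2$ independent uniform columns only through their mark counts. The likelihood ratio of those counts is

$$\frac{N_1N_2}{p(p-1)q_1q_2},$$

which tends to 1 in probability.

The constructed data are therefore within $o(1)$, in total variation, of model (4) with a uniformly placed pair. The construction takes $O(np)$ operations, and the assumed algorithm returns the correlated pair. ∎
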